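# Compensation Replaces Selection: Oblivious Fixed-Budget Buffers for Every Function Class

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online learners on a fixed budget often choose which examples to keep by tossing coins, and then compensate for the discarded examples by changing the weights of the stored ones. Coreset methods instead examine the data and select. We prove that, down to the error $1/N$, selection has no advantage in rate. Fix any bounded function class and any $0\le\alpha<1$, and suppose that $N$ selected and weighted examples can summarize every data set with uniform error $O(N^{-\alpha})$. First, $N$ uniformly random examples attain the same rate, with no logarithmic loss, after their weights are changed by an arbitrarily small fixed percentage. Second, one storage policy that never looks at the data attains this rate in one pass over any stream. The loss is a constant factor for kernels, a power of $\log\log N$ for classes of finite VC dimension, and a power of $\log N$ in general. Third, no such policy can pass the rate $1/N$. Fourth, for kernel expansions, the rate is attained even when the stream depends on the buffer. As an application, two oblivious buffers preserve the area under the receiver operating characteristic (ROC) curve (AUC) of all polynomial scorers of a fixed degree on $\mathbb R^d$ within $\tilde O(N^{-1/2-1/(2d)})$, at any imbalance ratio.**

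***Index Terms*— AUC, budget, compensation, coreset, discrepancy, kernel, reservoir sampling.**

## I. Introduction

A buffer of past examples is the basic memory of many online learners, including those that maximize AUC on imbalanced streams [10], [12], [24]. Such a buffer has to meet four requirements.

1) *Fixed Budget:* Its size $N$ does not grow with the stream.
2) *One Pass:* A discarded example cannot be recovered.
3) *Arbitrary Order:* The data need not be independent or stationary.
4) *Uniform Accuracy:* The buffer must represent the past for every model that the learner may later consider.

The simplest policies, such as reservoir sampling [22], are *stream oblivious*: they decide what to keep without looking at the data. With equal weights, their error is of order at least $N^{-1/2}$. Careful selection is often polynomially better [14], [16], [17].

In their kernelized online imbalanced learning (KOIL) algorithm, Hu *et al.* [10] keep the policy oblivious but pass the weight of each removed support vector to a stored one. In their experiments, this compensation nearly recovers the performance of an infinite budget. The observation raises a general question: if the discarded examples are compensated for, does it matter which examples are kept?

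We answer this question for every function class. Three obstacles stand in the way. First, discrepancy methods obtain fast rates by choosing which half of the data to discard, and here coins make that choice. Second, the usual localized analysis of reweighted samples loses a power of $N$. Third, compensation is applied repeatedly in a stream, so errors accumulate and weights may grow. An oblivious policy cannot protect an example that has become heavy.

Our contributions are as follows.

1) We bound the error of a reweighted random sample directly by the errors of optimal selection. Every rate $N^{-\alpha}$ with $\alpha<1$ transfers up to a constant factor (Theorem 1).
2) We give an unbiased compensation rule and use it to build a one-pass buffer. Its storage policy is the same for all classes, and its error bound does not depend on the length of the stream (Theorem 2).
3) We prove a lower bound for all oblivious policies. It shows that the transfer stops at the rate $1/N$ (Theorem 3).
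4) We show that projection keeps a budgeted kernel expansion close to the unbudgeted one, even for signed and adaptively chosen coefficients (Theorem 4).

## II. Related Work

Three lines of work are relevant: online learning with buffers, coresets, and the improvement of random samples.

Reservoir buffers were introduced to online AUC maximization in [24]. The analysis in [12] charges an error of order $N^{-1/2}$ per trial for the buffer, and [2] combines a random example with a moving average. In budgeted kernel learning, support vectors are removed by projection [19] or merging [23]. Those methods use the data to decide what to remove. KOIL [10] combines oblivious removal with compensation, but its regret theorems cover only the uncompensated update.

Discrepancy theory gives the best known summaries for many classes [16], [17]. Karnin and Liberty [14] turn discrepancy bounds into streaming coresets, building on the quantile sketch of [13]. We borrow from that sketch the use of stages with shrinking capacities, preceded by a sampler. Mendelson [18] relates hereditary discrepancy to shattering by the convex hull, and the first step of our Lemma 1 is in that spirit. All these coreset constructions select examples according to their values.

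Reweighted random nodes are well studied for kernels [3], [4], [8] and Sobolev spaces [15]. The optimal kernel rates in [3] and [4] use sampling probabilities adapted to the kernel. For axis-parallel boxes, deleting a small, selected part of a random sample gives polylogarithmic discrepancy [5], [20]. For general classes, the closest work is on balancing weights [9], [11], which leave an error $o_P(N^{-1/2})$ on Donsker classes. The duality between such weights and offset empirical processes is used in [9]. For half-spaces in $\mathbb R^d$, the usual localization of that process gives $N^{-(d+1)/(2d+1)}$, whereas selection gives $N^{-(d+1)/(2d)}$.

In short, random samples were known to compete with selected ones in particular geometries. We know of no published comparison that holds for every class, either offline or in one pass.

## III. Oblivious Buffers With Compensation

### A. Notations and Problem Definition

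Let $\mathcal F$ be a uniformly bounded class of real functions on a set $\mathcal X$. All measures are finitely supported and may be signed. We write

$$c(f)=\sum_x c(x)f(x),\qquad \|c\|=\sup_{f\in\mathcal F}|c(f)|.$$

The point mass at $x$ is $\delta_x$, and $[m]=\{1,\dots,m\}$. The letter $C$ denotes universal constants.

A stream $x_1,x_2,\dots$ in $\mathcal X$ has empirical measure $P_T=T^{-1}\sum_{t\le T}\delta_{x_t}$. A buffer holds at most $N$ of its examples, each with a weight. Its policy is *oblivious* if the set of stored positions depends only on the time and on random coins.

Our benchmark is the error of optimal selection,

$$Q_k=\sup_{\mu}\ \min\{\|\mu-\nu\|:\ \operatorname{supp}\nu\subseteq\operatorname{supp}\mu,\ |\operatorname{supp}\nu|\le k\},\tag{1}$$

where $\mu$ ranges over probability measures on $\mathcal X$. The benchmark sees all the data, has unlimited time, and may use negative weights. The sequence $Q_k$ is nonincreasing, and $Q_0=\sup_{f,x}|f(x)|$.

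One may take $\mathcal X$ to be the set of examples in the given stream. Some supremum over $\mu$ is unavoidable, because one rare example could represent all the others exactly.

Our bounds are stated in terms of

$$D(m)=\sum_{k=1}^{m}Q_{k-1}\ln^2\frac{em}{k},\qquad \varepsilon_N=\frac{D(N)}{N}.\tag{2}$$

The function $D$ is nondecreasing, and $D(m)\ge\max\{Q_0,mQ_m\}$. The logarithms in (2) disappear for power laws. If $Q_{k-1}\le Ak^{-\alpha}$ for $k\le N$ and $0\le\alpha<1$, then

$$\varepsilon_N\le AN^{-\alpha}\int_0^1u^{-\alpha}\ln^2\frac eu\,du\le\frac{5A}{(1-\alpha)^3}N^{-\alpha}.\tag{3}$$

### B. Weighted Buffers for AUC

Let $P^+$ and $P^-$ be the empirical measures of the two classes. For a scorer $h$ and a nonincreasing $\psi:\mathbb R\to[0,1]$, define

$$R_\psi(h;P^+,P^-)=\sum_{x,x'}P^+(x)P^-(x')\,\psi\big(h(x)-h(x')\big).$$

A step function $\psi$ gives $1-\mathrm{AUC}(h)$. On a bounded range of scores, the hinge and squared hinge losses are covered after scaling.

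Given a family of scorers, let $\mathcal F$ consist of the indicators of the sets $\{h\in I\}$, where $I$ is a half-line or $\mathbb R$. Then $\|\cdot\|$ controls every true and false positive rate. In either argument, $\psi(h(x)-h(x'))$ is an average of members of $\mathcal F\cup\{0\}$. Replacing one measure at a time therefore gives, for nonnegative $\nu^\pm$,

$$|R_\psi(h;P^+,P^-)-R_\psi(h;\nu^+,\nu^-)|\le\|P^+-\nu^+\|+\nu^+(\mathcal X)\,\|P^--\nu^-\|.\tag{4}$$

Hence it suffices to study one buffer.

### C. One-Pass Buffering

Algorithm 1 is the storage policy. It calls Algorithm 2 whenever half of a group of examples must be discarded.

**Algorithm 1** Oblivious Buffer With Budget $N\ge16$

```
n   = largest power of two ≤ N/16;   L = 4 log2(n)
n_i = largest power of two ≤ max{1, n/i²},  i = 1, ..., L
for epoch j = 0, 1, 2, ... (the next n·2^j arrivals) do
    l = min{j, L};  r = 2^(j−l);  open empty stages l, ..., 1, 0
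    for each run of r consecutive arrivals do
        put a uniformly random member of the run in stage l, with weight r
        for i = l down to 1 do
            if stage i holds 2·n_i examples then
                move Compensate(stage i, 1/i²) to stage i−1; empty stage i
    store the n examples of stage 0 as block B_j
    for each h ≥ 1 such that block B_(j+1−2h) exists do
        if it holds one example then drop it
        else replace it by Compensate(B_(j+1−2h), 1/h²)
```

The input of Compensate is a list of examples $y_1,\dots,y_{2m}$ with weights $a\in\mathbb R^{2m}$. A *random half* $\sigma\subset[2m]$ contains one index from each pair $\{2i-1,2i\}$, chosen by independent fair coins. For $b\in\mathbb R^{2m}$, let $b_\sigma$ agree with $b$ on $\sigma$ and vanish elsewhere, and put $\|b\|=\|\sum_sb_s\delta_{y_s}\|$. Given a tolerance $\theta\in(0,1]$, define

$$\operatorname{Fit}(b,\sigma)\in\arg\min\big\{\|b-2b_\sigma-q\|:\ q=q_\sigma,\ |q_s|\le\tfrac\theta4|b_s|\ \text{for all }s\big\},\tag{5}$$

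with a fixed rule for ties.

**Algorithm 2** Compensate$(a,\theta)$

```
draw a random half σ;  w = 0;  b = a
repeat ⌈log2(2m)⌉ times
    w = w + 2·b_σ + Fit(b, σ)
    draw a fresh random half σ', with complement σ''
    b = −( Fit(b, σ') + Fit(b, σ'') ) / 2
return the examples in σ with weights w + 2·b_σ
```

Two comments explain the design.

1) The first round compensates for the discarded half. Each later round cancels the bias of the previous one, using a simulated split and its complement.
2) The class enters only through the convex program (5). It is a quadratic program for a kernel. For a set system, it is a linear program with two constraints for each distinct trace on the $2m$ examples.

The output $\nu_T$ at time $T$ is the weighted sum of point masses over all stages and blocks, divided by $T$.

## IV. Error Analysis

Let $\mathcal G$ be the set of functions $f+b$, where $f$ is in the convex hull of $\mathcal F\cup(-\mathcal F)$ and $b\in\mathbb R$. We begin with two auxiliary results. The first says that good selection forces $\mathcal G$ to have few level sets, up to a margin.

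*Lemma 1:* Let $y_1,\dots,y_{2m}\in\mathcal X$ and $k\in[m]$. There is a family $\mathcal A_k$ of subsets of $[2m]$, with $\ln|\mathcal A_k|\le24k\ln^2(em/k)$, such that every $g\in\mathcal G$ has some $A\in\mathcal A_k$ with

$$\{s:g(y_s)>2Q_k\}\subseteq A\subseteq\{s:g(y_s)\ge-2Q_k\}.$$

*Lemma 2:* Let $y_1,\dots,y_{2m}\in\mathcal X$ and $\theta\in(0,1]$. For a random half $\sigma$, put

$$Z=\sup_{g\in\mathcal G}\Big[\sum_{s\notin\sigma}g(y_s)-\sum_{s\in\sigma}\big(g(y_s)+\theta|g(y_s)|\big)\Big].$$

For every $K\in[m]$,

$$(\mathbb EZ^2)^{1/2}\le8mQ_K+\frac C{\theta^2}\sum_{k=1}^KQ_{k-1}\ln^2\frac{em}k.$$

In particular, $(\mathbb EZ^2)^{1/2}\le C\theta^{-2}D(m)$.

Appendixes A and B contain the proofs. Lemma 2 compares the sorted values of $g$ on the two halves and uses a different margin at each rank. This is what avoids the polynomial loss mentioned in Section II.

*Theorem 1:* Let $X_1,\dots,X_N$ be drawn independently from a probability measure $P$, and let $\theta\in(0,1]$. There are weights, depending on the sample, with $\sum_iw_i=1$ and $|Nw_i-1|\le\theta$, such that

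$$\mathbb E\Big\|P-\sum_{i=1}^Nw_i\delta_{X_i}\Big\|\le C\theta^{-2}\varepsilon_N.$$

Consequently, for every class and every $0\le\alpha<1$, optimal selection has error $O(N^{-\alpha})$ uniformly in $P$ if and only if reweighted random samples do.

The proof is in Appendix C. The weights in Theorem 1 are computed from the whole of $P$. For one pass, we need the following property of Algorithm 2, proved in Appendix D.

*Lemma 3:* The output $w$ of Compensate$(a,\theta)$ on $2m$ examples vanishes outside $\sigma$ and satisfies

$$|w_s-2a_s|\le\theta|a_s|\ \ (s\in\sigma),\qquad\mathbb Ew=a,\qquad(\mathbb E\|a-w\|^2)^{1/2}\le C\theta^{-2}\|a\|_\infty D(m).$$

Unbiased errors partly cancel. To measure this, let $\tau$ be the smallest number such that

$$\mathbb E\Big\|\sum_i\pm c_i\Big\|\le\tau\Big(\sum_i\|c_i\|^2\Big)^{1/2}$$

for independent fair signs and all measures $c_i$ supported on a common set of at most $N^5$ points. This is a type-2 constant of the seminorm. Put $\Gamma=\ln(2+\min\{\tau,N\})$. We can now state the main result.

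*Theorem 2:* Algorithm 1 is oblivious, makes one pass, and stores at most $N$ examples. Its weights are positive, and $\nu_T(\mathcal X)\le9$. For every bounded class, every fixed stream, and every $T$,

$$\mathbb E\|P_T-\nu_T\|\le C\,\Gamma^7\varepsilon_N.$$

The proof is in Appendix E. The algorithm does not need to know $\tau$, $T$, or $Q_k$. Table I lists the main cases. Its second row follows from Sauer's lemma and the bound $\tau\le\sqrt{2\ln(2H)}$ for a class with at most $H$ restrictions to any $N^5$ points.

**TABLE I.** Cost of a Single Pass

| Class $\mathcal F$ | $\tau$ | Factor $\Gamma^7$ |
|---|---|---|
| Unit ball of a kernel space | at most $1$ | $O(1)$ |
| Indicators of fixed VC dimension | $O(\sqrt{\ln N})$ | $O((\ln\ln N)^7)$ |
| Any bounded class | unrestricted | $O(\ln^7N)$ |

The averaging over $k$ in (2) is necessary, as we prove in Appendix F.

*Theorem 3:* Fix an oblivious policy with budget $N$ and numbers $q_0\ge q_1\ge\dots\ge0$. There are a class with $Q_k\le q_k$ for all $k$ and a stream on which every rule for choosing real weights has expected error at least

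$$\frac1{4N}\sum_{k=0}^{N-1}q_k.$$

Three remarks follow.

1) Theorems 1 and 3 differ only by the weights $\ln^2(eN/k)$, whose average over $k$ is at most $5$.
2) The restriction $\alpha<1$ is sharp. For $q_k=1/(k+1)$, every oblivious policy loses a logarithm. For faster decay, its error is still at least $q_0/(4N)$.
3) The lower bound comes from examples of mass about $1/N$, which an oblivious policy misses with constant probability.

## V. Extension to Adaptive Kernel Expansions

In KOIL, the buffer also stores the decision function. Its coefficients are signed and depend on the current model, so Theorem 2 does not apply.

Let $\kappa$ be a bounded kernel on $\mathcal X$ with Hilbert space $\mathcal H$, and let $\mathcal F$ be the unit ball of $\mathcal H$. Write $\phi_t=\kappa(x_t,\cdot)$. We wish to track

$$G_T=\sum_{t\le T}a_t\phi_t,\qquad|a_t|\le1.$$

Transferring each removed weight to the single most similar stored vector, as in [10], does not suffice in general. Let $e_0,e_1,\dots$ be orthonormal, and let a stream of length $N^2$ with unit coefficients alternate between $e_0$ and $(e_0+e_t)/\sqrt2$. With probability tending to one, the reservoir always holds a copy of $e_0$, and all removed weight goes to such copies. The $e_0$-coordinate of the normalized expansion then tends to $1$, while its true value tends to $(1+1/\sqrt2)/2$.

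Algorithm 3 instead combines the oblivious sampler of [6] with projection, as used in [19]. Here $\Pi_S$ is the orthogonal projection onto the span of $\{\phi_i:i\in S\}$.

**Algorithm 3** Oblivious Buffer With Projection

```
p = 1;  S = ∅;  g = 0
for t = 1, 2, ... do
    receive (x_t, a_t);  draw u_t uniformly from [0, 1]
    if u_t ≤ p then add t to S
    g = g + a_t·Π_S(φ_t)
    while |S| > N do
        p = p/2;  S = {i in S : u_i ≤ p};  g = Π_S(g)
```

*Theorem 4:* Let $N\ge3$, and allow $(x_t,a_t)$ to depend on $u_1,\dots,u_{t-1}$. For every $T$, the function $g_T$ held after trial $T$ satisfies

$$\frac1T\,\mathbb E\|g_T-G_T\|_{\mathcal H}\le\frac CN\Big(\sum_{k=1}^NkQ_{k-1}^2\Big)^{1/2}.$$

The proof is in Appendix G. If $Q_k=O(k^{-\alpha})$, the bound is $O(N^{-\min\{\alpha,1\}})$ for $\alpha\ne1$, and $O(\sqrt{\ln N}/N)$ for $\alpha=1$. The comparison is with the unbudgeted sum of the same updates.

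## VI. Consequences for AUC and Multiple Kernels

*Corollary 1:* Fix $d\ge2$ and $q\ge1$, and run Algorithm 1 on each class of a fixed labeled stream in $\mathbb R^d$. At any time when both classes have appeared,

$$\mathbb E\sup_{h,\psi}|R_\psi(h;P^+,P^-)-R_\psi(h;\nu^+,\nu^-)|\le C_{d,q}\,N^{-\frac12-\frac1{2d}}\sqrt{\ln N}\,(\ln\ln N)^7,$$

where $h$ ranges over polynomials of degree at most $q$. For $q=1$, the factor $\sqrt{\ln N}$ can be omitted.

*Proof:* The sets in Section III-B have finite VC dimension, and any $m$ of them divide $\mathbb R^d$ into $O(m^d)$ membership classes. For such systems, [17] gives $k$-point approximations with error $O(k^{-1/2-1/(2d)}\sqrt{\ln k})$. For half-spaces, [16] removes the logarithm. These bounds extend to weighted data by repeating points and taking limits. Now combine (3), (4), and Theorem 2. □

We note two further consequences.

1) *Online Pairwise Learning:* For every scorer, the buffered loss of a new example is within $\|P-\nu\|$ of its average loss against the entire opposite class. The regrets for the two losses therefore differ by at most twice the sum of these errors. For polynomial kernels, the cost per trial is the rate in Corollary 1, instead of the $N^{-1/2}$ of [12].
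2) *Multiple Kernels:* The stored examples do not depend on the class. Any number of kernels can share the same $N$ examples. Each keeps its own weights and has its own guarantee from Theorem 2 or Theorem 4.

## VII. Conclusion

We compared two ways of filling a buffer: selecting examples, and keeping random examples while compensating for the rest. For every bounded class, they attain the same rates $N^{-\alpha}$ with $\alpha<1$. In one pass, the oblivious buffer loses at most a polylogarithmic factor, and only a constant for kernels. Below the error $1/N$, selection is necessary.

Several questions remain open. First, we do not know whether the weights $\ln^2(eN/k)$ can be removed from (2). Their removal would match Theorem 3 for every sequence $q_k$. Second, we do not know whether any factor depending on $\Gamma$ is needed in Theorem 2. Third, our rules change many weights at once, and it would be useful to know how few suffice.

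## Appendix A
## Proof of Lemma 1

*Proof:* Each $g\in\mathcal G$ labels an index $s$ by $1$ if $g(y_s)>2Q_k$ and by $0$ if $g(y_s)<-2Q_k$. Other indices are unlabeled. A set of indices is *shattered* if every binary labeling of it occurs.

We first show that no $4k$ indices are shattered. Suppose otherwise. Their examples are then distinct. Split them into two groups of size $2k$, with uniform measures $\mu_1$ and $\mu_2$. By (1), there are measures $c_j=\mu_j-\nu_j$ with $\|c_j\|\le Q_k$, where $\nu_j$ uses at most $k$ points of group $j$. The unused points give $\sum_x|c_j(x)|\ge1/2$.

Choose $|\beta_1|+|\beta_2|=1$ so that $c=\beta_1c_1+\beta_2c_2$ has total mass zero. Then $c(g)\le Q_k$ for all $g\in\mathcal G$. The groups are disjoint, so $\sum_x|c(x)|\ge1/2$. A function $g$ that labels by $1$ the points where $c>0$, and by $0$ the other points of the two groups, satisfies

$$c(g)>2Q_k\sum_x|c(x)|\ge Q_k.$$

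This is a contradiction.

The rest is the disambiguation argument of [1], which we include to obtain the dependence on $m/k$. For $\mathcal U\subseteq\mathcal G$, let $v(\mathcal U)$ count the sets that $\mathcal U$ shatters, with $v(\emptyset)=0$. Let $\mathcal U_{s,b}$ consist of the members that label $s$ by $b$. Then

$$v(\mathcal U)\ge v(\mathcal U_{s,0})+v(\mathcal U_{s,1}).$$

Indeed, neither subclass shatters a set containing $s$, and if both shatter $A$, then $\mathcal U$ shatters both $A$ and $A\cup\{s\}$.

Given $g$, start with $\mathcal U=\mathcal G$ and scan the indices in order. At $s$, predict the label $b$ that maximizes $v(\mathcal U_{s,b})$, taking $b=0$ in a tie. If $g$ gives the opposite label, record $s$, reverse the prediction, and replace $\mathcal U$ by $\mathcal U_{s,1-b}$. The final predictions define a set $A$ with the required inclusions, and the recorded indices determine $A$. Each record at least halves $v(\mathcal U)$, which stays positive because $g\in\mathcal U$.

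Put $\lambda=\ln(2em/k)$. For real $z\ge k$,

$$\sum_{i\le z}\binom{2m}i\le\Big(\frac{2m}k\Big)^z\Big(1+\frac k{2m}\Big)^{2m}\le e^{z\lambda}.$$

Thus $v(\mathcal G)\le e^{4k\lambda}$, so there are at most $6k\lambda$ records and at most $e^{6k\lambda^2}$ sets $A$. Finally, $\lambda\le2\ln(em/k)$. □

## Appendix B
## Proof of Lemma 2

*Proof:* Write $g=g_+-g_-$, and define

$$Y(\sigma)=\sup_{g\in\mathcal G}\Big[\sum_{s\notin\sigma}g_+(y_s)-(1+\theta)\sum_{s\in\sigma}g_+(y_s)\Big]\ge0.$$

The terms of $Z$ involving $g_+$ sum to at most $Y(\sigma)$. The terms involving $g_-=(-g)_+$ sum to

$$(1-\theta)\sum_{s\in\sigma}g_-(y_s)-\sum_{s\notin\sigma}g_-(y_s)\le(1-\theta)Y(\sigma^c),$$

because $(1-\theta)(1+\theta)\le1$. Hence $0\le Z\le Y(\sigma)+Y(\sigma^c)$, and it suffices to bound $Y(\sigma)$.

We first use the double-sampling argument familiar from $\varepsilon$-nets [7]. Call $A\subseteq[2m]$ *bad* if $|A\setminus\sigma|>(1+\theta)|A\cap\sigma|$. In that case, $|A\setminus\sigma|-|A\cap\sigma|>\theta|A|/3$. This difference is a sum of at most $|A|$ independent signs. By Hoeffding's inequality, $A$ is bad with probability at most $e^{-\theta^2|A|/18}$.

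Let $M_k$ be the largest size of a bad member of $\mathcal A_k$, or $0$ if there is none. Then $\Pr(M_k>z)\le|\mathcal A_k|e^{-\theta^2z/18}$, and so

$$(\mathbb EM_k^2)^{1/2}\le\frac{18}{\theta^2}(\ln|\mathcal A_k|+2)\le\frac C{\theta^2}\sum_{i=1}^k\ln^2\frac{em}i.\tag{6}$$

Fix $g$. Let $u_1\ge\dots\ge u_m$ be the values of $g_+$ on $\sigma$, and let $u'_1\ge\dots\ge u'_m$ be its values on $\sigma^c$. Put $r^*=\lceil r/(1+\theta)\rceil$ and $M_0=0$. We claim that

$$u'_r\le u_{r^*}+4Q_k\qquad\text{whenever }r>M_k.\tag{7}$$

For $k=0$, this holds because $g$ oscillates by at most $2Q_0$.

For $k\ge1$, let $z$ be the $r$th largest value of $g$ on $\sigma^c$, and let $\eta>0$. Lemma 1, applied to $g-z+2Q_k+\eta$, gives $A\in\mathcal A_k$ with

$$\{g\ge z\}\subseteq A\subseteq\{g\ge z-4Q_k-\eta\}.$$

Since $|A\setminus\sigma|\ge r>M_k$, the set $A$ is not bad. It therefore contains at least $r^*$ indices of $\sigma$. Letting $\eta\to0$ and taking positive parts proves (7).

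For each $r$, apply (7) with the largest $k\le K$ for which $r>M_k$. This gives

$$u'_r-u_{r^*}\le4Q_K+4\sum_{k=1}^K(Q_{k-1}-Q_k)\,\mathbb I[r\le M_k].$$

At most $(1+\theta)j$ ranks $r$ have $r^*\le j$. As $u_j$ is nonnegative and nonincreasing, summation by parts gives $\sum_ru_{r^*}\le(1+\theta)\sum_ju_j$. Therefore,

$$Y(\sigma)\le4mQ_K+4\sum_{k=1}^K(Q_{k-1}-Q_k)M_k.$$

Apply Minkowski's inequality and (6), and exchange the sums. Since $\sum_{k=i}^K(Q_{k-1}-Q_k)\le Q_{i-1}$, the lemma follows. □

## Appendix C
## Proof of Theorem 1

*Proof:* Let $\hat P$ be the empirical measure of the sample, and let $\mathcal W$ be the compact convex set of permitted weights. By the minimax theorem,

$$\min_{w\in\mathcal W}\Big\|P-\sum_iw_i\delta_{X_i}\Big\|=\sup_f\Big[P(f)-\max_{w\in\mathcal W}\sum_iw_if(X_i)\Big],$$

where $f$ ranges over the convex hull of $\mathcal F\cup(-\mathcal F)$.

Given $f$, put weight $(1+\theta)/N$ on its $\lfloor N/2\rfloor$ largest sample values and $(1-\theta)/N$ on its $\lfloor N/2\rfloor$ smallest. Put weight $1/N$ on any remaining value. The weighted sum is $\hat P(f)+\theta\hat P(|f-b|)$, where $b$ is a sample median. With $g=f-b$, the minimum above is therefore at most

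$$\sup_{g\in\mathcal G}\big[P(g)-\hat P(g)-\theta\hat P(|g|)\big].$$

By Jensen's inequality, the expectation does not decrease when $P$ is replaced by the empirical measure of an independent sample $X'_1,\dots,X'_N$. Swapping each pair $(X_i,X_i')$ by a fair coin leaves the joint law unchanged. Lemma 2 with $m=N$ now gives the bound.

For the last assertion, one direction is (3). The other holds because a reweighted sample is admissible in (1). □

## Appendix D
## Proof of Lemma 3

*Proof:* Let $R=\lceil\log_2(2m)\rceil$. Let $b^0=a,b^1,\dots,b^R$ be the successive values of $b$, and let $\sigma_r$ be the fresh half that produces $b^{r+1}$. All the vectors $b^r$ are independent of $\sigma$.

Each index lies in exactly one of $\sigma_r$ and $\sigma_r^c$, so $|b^r_s|\le(\theta/8)^r|a_s|$. For $s\in\sigma$, it follows that

$$|w_s-2a_s|\le\Big[\frac\theta4+\Big(2+\frac\theta4\Big)\sum_{r\ge1}\Big(\frac\theta8\Big)^r\Big]|a_s|\le\theta|a_s|.$$

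Put $E(b,\sigma)=b-2b_\sigma-\operatorname{Fit}(b,\sigma)$. Since $b_{\sigma_r}+b_{\sigma_r^c}=b$, the algorithm satisfies

$$b^{r+1}=\tfrac12\big(E(b^r,\sigma_r)+E(b^r,\sigma_r^c)\big),\tag{8}$$

$$a-w=\sum_{r=0}^{R-1}E(b^r,\sigma)-\sum_{r=1}^{R-1}b^r-2b^R_\sigma.\tag{9}$$

By (8), $\mathbb Eb^{r+1}=\mathbb E\,E(b^r,\sigma)$. Also, $\mathbb E\,2b_\sigma^R=\mathbb Eb^R$. Hence (9) has mean zero.

To bound its norm, fix $b$ and consider the class $\mathcal F'=\{s\mapsto b_sf(y_s):f\in\mathcal F\}$ on $[2m]$. We mark its parameters by primes. Given a probability measure $\mu$ on $[2m]$, split $\sum_s\mu_sb_s\delta_{y_s}$ according to the sign of $b_s$, and approximate each part with $\lfloor k/2\rfloor$ examples. This shows that

$$Q'_k\le\|b\|_\infty Q_{\lfloor k/2\rfloor},\qquad\text{and hence}\qquad D'(m)\le2\|b\|_\infty D(m).$$

By the minimax theorem applied to (5), $\|E(b,\sigma)\|$ is at most the variable $Z$ of Lemma 2 for $\mathcal F'$ and the tolerance $\theta/4$. Thus,

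$$(\mathbb E\|E(b,\sigma)\|^2)^{1/2}\le C\theta^{-2}\|b\|_\infty D(m).$$

Apply this conditionally on $b^r$, and use (8). Both sums in (9) are then bounded by geometric series. The last term of (9) has norm at most $2m8^{-R}\|a\|_\infty Q_0\le\|a\|_\infty D(m)$. □

## Appendix E
## Proof of Theorem 2

*Proof:* The schedule of calls is deterministic, and coins decide which examples survive. The policy is therefore oblivious.

The numbers $n_i$ are nonincreasing powers of two, so no stage overflows. Stage $i$ receives $n2^i$ examples in a full epoch, so all stages $i\ge1$ end the epoch empty. These stages hold at most $\sum_i2n_i\le4n+2L\le8n$ examples. Stage $0$ holds at most $n$, the old blocks hold at most $3n$, and the current run needs one. The total is at most $13n\le N$.

Define the *nominal weight* of an example to be $r$, doubled at each call that it survives. The nominal weights sum to at most $T$. Since $\prod_{i\ge1}(1+1/(2i^2))<3$, Lemma 3 shows that actual weights are positive. They are at most $3$ times nominal within an epoch and at most $9$ times nominal afterward.

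Let $T$ lie in epoch $J$. If $J=0$, there is no error. Otherwise, $T\ge n2^{J-1}$. Write $D=D(n)$. The measure $T(P_T-\nu_T)$ is a sum of three kinds of error, which we bound separately for each epoch $j\le J$.

*1) Sampling Within Runs:* This error occurs only if $j>L$, when the epoch has $M=n^5$ runs. Let $Y_i$ be the example taken from the $i$th completed run, and let $Y'_i$ be an independent copy. By Jensen's inequality, the expected error is at most $r\,\mathbb E\|\sum_i(\delta_{Y'_i}-\delta_{Y_i})\|$.

Add pairs of identical examples until there are $M$ pairs. The last norm is at most $Z+\theta MQ_0$, with $Z$ as in Lemma 2. Taking $K=n$ and $\theta=1/n$ bounds its expectation by

$$8MQ_n+Cn^3Q_0\ln^2(eM)+MQ_0/n\le CMD/n.$$

An unfinished run adds an error of at most $rQ_0$. Since $rM=n2^j$, the total is at most $C2^jD$.

*2) Calls at Stage $i$:* Condition on the examples taken from the runs and on all coins of the stages with larger index. The inputs of stage $i$ are then fixed, with weights at most $3\cdot2^{j-i}$. The number of calls is at most

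$$B=\frac{n2^i}{2n_i}\le i^22^i.$$

By Lemma 3, their errors are independent and centered, and each has root mean square norm at most $Ci^42^{j-i}D$. They are supported on a common set of at most $n^5$ examples.

The triangle inequality bounds the expected norm of their sum by $B$ times this quantity. Symmetrization and the definition of $\tau$ give $2\tau\sqrt B$ times this quantity. All stages together thus contribute at most

$$C2^jD\sum_{i=1}^Li^6\min\{1,\tau2^{-i/2}\}\le C\Gamma^72^jD.$$

The last step uses $L\le4\log_2N$ and the geometric decay of $\tau2^{-i/2}$ beyond $i=2\log_2(2+\tau)$.

*3) Old Blocks:* The $h$th operation on $B_j$ has occurred only if $j\le J-2h$. Its input weights are at most $9\cdot2^{j+h-1}$, so its expected error is at most $Ch^42^{j+h}D$. The same bound covers the removal of a last example, because $Q_0\le D$. Summing over $j$ and $h$ gives at most

$$C2^JD\sum_{h\ge1}h^42^{-h}\le C2^JD.$$

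Adding the three kinds of error over all epochs gives $C\Gamma^72^JD$. Divide by $T\ge n2^{J-1}$, and use $n>N/32$ and $D\le D(N)$. □

## Appendix F
## Proof of Theorem 3

*Proof:* Let $\mathcal X=[2N]$ and $\mathcal F=\{f:|f(i)|\le q_{i-1}\text{ for all }i\}$. Then $\|c\|=\sum_iq_{i-1}|c(i)|$. Restricting $\mu$ to $[k]$ shows that $Q_k\le q_k$.

For each of the first $2N$ positions, consider the probability that it is not stored at time $2N$. These probabilities do not depend on the stream, and their sum is at least $N$. Sort them as $\pi_1\ge\dots\ge\pi_{2N}$, and put example $i$ in the position with probability $\pi_i$.

Whatever the weights, the expected error is at least $(2N)^{-1}\sum_i\pi_iq_{i-1}$. By Chebyshev's sum inequality, this is at least $(4N)^{-1}\sum_{i\le2N}q_{i-1}$. □

## Appendix G
## Proof of Theorem 4

*Proof:* Let $\Delta(m)$ be the supremum, over sequences of $m$ feature vectors, of the sum of the squared distances from each vector to the span of its predecessors. Removing predecessors can only increase these distances. In particular, $\Delta(m)\le(1+m/N)\Delta(N)$. We first prove that

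$$\Delta(N)\le C\sum_{k=1}^NkQ_{k-1}^2.\tag{10}$$

We use the following case of restricted invertibility [21]. If $v_1,\dots,v_m\in\mathbb R^i$ satisfy $\sum_sv_sv_s^\top=I$, then there is a set of $\lfloor i/4\rfloor$ indices such that

$$\Big\|\sum_sc_sv_s\Big\|_2^2\ge\frac i{4m}\|c\|_2^2$$

for every $c$ supported on that set.

Let $m\lambda_1\ge\dots\ge m\lambda_m$ be the eigenvalues of the Gram matrix of any $m$ feature vectors. We claim that

$$\lambda_i\le\beta_i:=2Q_{\lfloor i/8\rfloor}^2.$$

For $i<8$, this follows from the trace. For $i\ge8$ and $\lambda_i>0$, apply the cited result to the rows of the matrix of the top $i$ eigenvectors. It gives $z=\lfloor i/4\rfloor$ distinct examples on which $\|\sum_sc_s\phi_s\|_{\mathcal H}^2\ge(i\lambda_i/4)\|c\|_2^2$. Their uniform measure has squared Euclidean distance at least $1/(2z)$ from any measure on $\lfloor i/8\rfloor$ of them. Hence $Q^2_{\lfloor i/8\rfloor}\ge i\lambda_i/(8z)\ge\lambda_i/2$, as claimed.

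Now sort the distances in a sequence of length $N$ as $d_1\ge\dots\ge d_N$. The vectors with the $m$ largest distances have Gram determinant at least $d_m^{2m}$. The inequality of arithmetic and geometric means, with $m!\ge(m/e)^m$, gives

$$d_m^2\le m\Big(\prod_{i\le m}\beta_i\Big)^{1/m}\le\frac{e^3}{m^3}\sum_{i\le m}i^3\beta_i.$$

Summing over $m$ gives $\Delta(N)\le C\sum_{i\le N}i\beta_i$, which proves (10).

We turn to the algorithm. There is no error if $T\le N$, so let $\rho=T/N>1$. Fix a level $j\ge0$ and put $p=2^{-j}$. For all $t\le T$, define

$$S_t=\{i\le t:u_i\le p\},\qquad\xi_t=\mathbb I[u_t\le p],\qquad e_t=(I-\Pi_{S_{t-1}})\phi_t,$$

$$W_t^j=\sum_{s\le t}a_s(1-\xi_s)e_s=\sum_{s\le t}a_s\Big(1-\frac{\xi_s}p\Big)e_s+\Big(\frac1p-1\Big)\sum_{s\le t}a_s\xi_se_s.$$

Let $V=\mathbb E\sum_{t\le T}\xi_t\|e_t\|_{\mathcal H}^2$, so that $V\le(1+\rho p)\Delta(N)$. The first sum on the right is a martingale, because $a_s$ and $e_s$ are determined before $u_s$ is drawn. Its second moment at time $T$ is at most $V/p^2$. The terms of the second sum are orthogonal. By Doob's inequality, $U_j=\max_{t\le T}\|W^j_t\|_{\mathcal H}$ satisfies

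$$(\mathbb EU_j^2)^{1/2}\le3\cdot2^j\sqrt{(1+\rho2^{-j})\Delta(N)}.\tag{11}$$

While the algorithm is at level $j$, the error $G_t-g_t$ changes by the increments of $W^j_t$. These changes total at most $2U_j$ in norm.

On entering level $j$, the error becomes $(I-\Pi_{S_t})G_t+\Pi_{S_t}(G_t-g)$. Since $G_t-W^j_t$ lies in the range of $\Pi_{S_t}$, its norm grows by at most $U_j$. If $J$ is the final level, then

$$\|G_T-g_T\|_{\mathcal H}\le3\sum_{j\ge0}U_j\,\mathbb I[J\ge j].$$

By (11), the levels with $2^j\le8\rho$ contribute at most $C\rho\sqrt{\Delta(N)}$ in expectation. A level with $2^j>8\rho$ is reached only if more than $N$ of the numbers $u_t$ are at most $2^{1-j}$. This has probability at most

$$(2e\rho2^{-j})^{N+1}\le(2e\rho2^{-j})^4.$$

By the Cauchy–Schwarz inequality and (11), these levels contribute at most

$$C\sqrt{\Delta(N)}\sum_{2^j>8\rho}\rho^22^{-j}\le C\rho\sqrt{\Delta(N)}.$$

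Together with (10), this proves the theorem. □
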